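\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Welfare under Strategy-proof Market Segmentation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Kuang, Li, Liu and Yu (2026) determine the welfare outcomes of strategy-proof market segmentation, in which consumers pick their segments before a monopolist prices them. Their setting has a continuum of consumers, finitely many values, at least as many segments as values, and costless switching. In it, the monopolist earns exactly the uniform monopoly profit, almost every consumer does at least as well as under uniform pricing, and consumer surplus can take any level from the uniform monopoly one to the buyer-optimal one. We give a short, self-contained proof of this theorem. Each outcome is reached by stopping the greedy procedure of Bergemann, Brooks and Morris at a prescribed deadweight loss. Deviations of every size are then excluded by looking at the first segment they touch.
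\end{abstract}

\section{Introduction}

A monopolist who charges different prices in different segments invites consumers to move toward the cheap ones. When they move, prices respond. \emph{Which divisions of surplus survive this mobility?}

\citet*{KLLY}, henceforth KLLY, answer this question for a continuum of consumers with finitely many values, who switch at no cost among at least as many segments as there are values. They call a segmentation strategy-proof if sufficiently small sets of consumers of positive measure cannot gain by moving. By their main theorem, the producer then earns the uniform monopoly profit, and almost every consumer does at least as well as under uniform pricing. Consumer surplus can be anything between its uniform monopoly level and its buyer-optimal level.

We give a simpler proof of the whole theorem. Most of the work in the original proof goes into attainability. It characterizes strategy-proofness under lowest-price tie-breaking by an indifference condition, whose sufficiency rests on a perturbation estimate. It then builds a buyer-optimal segmentation and deforms it by merging markets, tracking prices and consumer surplus along the way. Two observations make the characterization, the estimate and the deformation unnecessary.

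The first concerns incentives. Suppose the markets are ordered so that, in each market but the last, every value found in that market or a later one is an optimal price, and the lowest such value is charged. Consider the first market that a deviation touches. Nobody gains by leaving it, because no regrouping of the remaining consumers can produce a lower price. And if consumers only enter it, its price becomes at least the lowest value among them. Neither step requires the deviation to be small.

The second concerns welfare. If the uniform monopoly price is optimal in every market, and everyone outside the last market buys, then consumer surplus is determined by the deadweight loss in the last market. At the uniform monopoly price, this loss is a linear function of that market's composition. We therefore remove markets from the population until the loss reaches its target, and stop. Both endpoints and all intermediate outcomes are obtained in this one way.

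The proof draws on two lines of work. The first studies segmentations chosen by a designer. \citet*{BBM} characterize the surplus pairs that such segmentations generate. The equal-revenue markets used below, and the greedy procedure that removes them one after another, are theirs. We verify the few properties we need.

The second studies segmentations formed by consumers. \citet[Lemma~1 and Proposition~1]{HS} use the nested supports of the greedy markets, and the fact that entry raises their prices, to prove stability in a cooperative sense. Our largest debt is to KLLY. Our necessity argument is theirs, restricted to a single price, and the segmentations we reach are essentially those they reach by merging. The effect of entry appears in their Appendix~A. Their footnote~2 suggests, for the buyer-optimal outcome, that consumers will not leave the cheapest markets and that this reasoning can be iterated upward. Our contribution is to turn these ingredients into a direct argument that covers every outcome and every deviation.

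Section~\ref{sec:model} sets out the model. Section~\ref{sec:result} states and proves the theorem, using no outside result. Section~\ref{sec:discussion} compares the two proofs and comments on group deviations.

\section{Model}\label{sec:model}

The model is that of KLLY. Consumers $\theta\in[0,1]$ are distributed by Lebesgue measure $\mu$ and have unit demand for a good produced at zero cost. Their values $V(\theta)$ lie in a set of $K$ positive numbers.\footnote{A value of zero can be allowed. Such consumers generate no revenue or surplus and belong to no profitable deviation set, so the proof applies unchanged with $\mu$ restricted to $\{V>0\}$.} All sets of consumers, and all functions on them, are measurable. A \emph{market} is a set $X\subseteq[0,1]$, and its \emph{support} $\supp X$ is the set of values held by a positive measure of its members.

\paragraph{Strategies.} Each consumer picks one of $n\geq K$ segments. These choices, denoted by $\sigma$, partition $[0,1]$ into markets $X_1,\dots,X_n$, some of which may be empty. The producer's strategy $\phi$ assigns a price $\phi(X)\geq0$ to every market $X$. The revenue from price $p$ is
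\[
R_X(p)=p\,\mu\{\theta\in X:V(\theta)\geq p\},
\]
which is additive over disjoint markets. A price is \emph{optimal} in $X$ if it maximizes $R_X$, and $\phi$ is \emph{rational} if it always selects an optimal price. Null sets of consumers do not affect which prices are optimal, and in a null market every price is optimal. On the other hand,
\begin{equation}\label{eq:support}
\text{if $\mu(X)>0$, the optimal prices of $X$ are the maximizers of $R_X$ on $\supp X$.}
\end{equation}
Indeed, a price outside the support either sells nothing or can be raised to a point of the support without losing sales.

\paragraph{Payoffs.} A consumer $\theta\in X_i$ buys if $V(\theta)\geq\phi(X_i)$, and her payoff is $\max\{V(\theta)-\phi(X_i),0\}$. Consumer surplus $u$ is the integral of these payoffs, and producer surplus is $\pi=\sum_iR_{X_i}(\phi(X_i))$. Thus $\pi+u$ is the total value of those who buy, which is at most $\overline w=\int V\,d\mu$.

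Let $v^*$ be the largest optimal price of the whole population, and let $\pi^*$ and $u^*$ be the two surpluses when everyone is charged $v^*$. KLLY assume that this optimal price is unique and exceeds the lowest value, and remark that ties can be handled by taking the largest. We need neither assumption.

\paragraph{Solution Concept.} The following combines Definitions 1--3 of KLLY, with zero switching cost as in their theorem.

\begin{definition}
Given $(\phi,\sigma)$, a set $D$ with $\mu(D)>0$ is a \textbf{profitable deviation set} if its members can each change segment, while everyone else stays, so that all of them are strictly better off at the prices $\phi$ assigns to the new markets. The profile is \textbf{strategy-proof} if $\phi$ is rational and, for some $\varepsilon>0$, no profitable deviation set has measure below $\varepsilon$.
\end{definition}

\section{The Main Result and the Proof}\label{sec:result}

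\begin{theorem}[KLLY, Theorem 1]\label{thm:main}
In the model of Section~\ref{sec:model}, a pair $(\pi,u)$ is the outcome of a strategy-proof profile if and only if
\[
\pi=\pi^*\qquad\text{and}\qquad u^*\leq u\leq\overline w-\pi^*.
\]
In every strategy-proof profile, almost every consumer is at least as well off as under the uniform price $v^*$.
\end{theorem}

An example shows how the construction works. Let the values $(1,2,3)$ have masses $(0.4,0.1,0.5)$. Then $v^*=3$, $\pi^*=1.5$ and $\overline w=2.1$. To obtain $u=0.56$ we need a deadweight loss of $0.04$. First remove a market in which all three prices earn the same revenue. It can grow to $(0.3,0.1,0.2)$, at which point value $2$ is used up. Charging $3$ to the remainder $(0.1,0,0.3)$ would still lose $0.1$. So remove a second market, in which prices $1$ and $3$ earn the same revenue, and stop when it reaches $(0.06,0,0.03)$. The remainder $(0.04,0,0.27)$ now has the required loss. Pricing the three markets at $1$, $1$ and $3$ gives $\pi=1.5$ and $u=0.56$.

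\subsection*{Proof for Necessity}

Fix a strategy-proof profile, and let $p$ be the highest price charged in a market of positive measure.

\begin{lemma}\label{lem:top}
The price $p$ is optimal in each of $X_1,\dots,X_n$.
\end{lemma}

\begin{proof}
Suppose $p$ is not optimal in $X_i$. Then $\mu(X_i)>0$, and $q=\phi(X_i)$ satisfies $0<q<p$ and $R_{X_i}(q)>R_{X_i}(p)$. By \eqref{eq:support}, some market charging $p$ contains a positive measure of consumers with value $p$, and their payoff is zero. Move a small positive measure of them to $X_i$. Price $q$ still beats $p$ there. It also beats every price above $p$, since revenue has risen at $q$ and has not changed above $p$. The new price is therefore below $p$, and all the movers gain. Their measure can be arbitrarily small, a contradiction.
\end{proof}

Since $p$ maximizes every $R_{X_i}$, it maximizes their sum $R_{[0,1]}$. Hence $p\leq v^*$ and $\pi=\sum_iR_{X_i}(p)=\pi^*$. Almost every consumer faces a price of at most $v^*$ and so is at least as well off as under uniform pricing. In particular $u\geq u^*$. Finally, $u\leq\overline w-\pi=\overline w-\pi^*$.

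\subsection*{Proof for Sufficiency}

For a segmentation $X_1,\dots,X_n$, write $Y_i=X_i\cup\dots\cup X_n$.

\begin{lemma}\label{lem:stable}
Let $\phi$ be rational. Suppose that for each $i<n$,
\begin{enumerate}
\item[(a)] every value in $\supp Y_i$ is an optimal price in $X_i$, and
\item[(b)] $\phi(X_i)=\min\supp Y_i$ if $\mu(X_i)>0$.
\end{enumerate}
Then there is no profitable deviation set.
\end{lemma}

\begin{proof}
Suppose there is one, and let $i$ be the first segment that a positive measure of consumers enters or leaves. Every move involves two segments, so $i<n$. Up to null sets, segments $i,\dots,n$ still contain only members of $Y_i$ after the deviation.

If a positive measure moves from $i$ to some $j>i$, then the new price in segment $j$ lies in $\supp Y_i$ by \eqref{eq:support}. By (b) it is at least $\phi(X_i)$, so these movers do not gain.

Hence, up to a null set, segment $i$ becomes $X_i\cup E$ for a set of entrants $E\subseteq Y_i\setminus X_i$ of positive measure. Let $v=\min\supp E$. For every price $q<v$ we have $R_{X_i}(q)\leq R_{X_i}(v)$ by (a), and $R_E(q)=q\mu(E)<v\mu(E)=R_E(v)$. So the new price is at least $v$, and the entrants with value $v$ get zero, a contradiction.
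\end{proof}

Now fix $u\in[u^*,\overline w-\pi^*]$ and put $\ell=\overline w-\pi^*-u$. The deadweight loss from charging $v^*$ to a market $Y$ is
\[
L(Y)=\int_{Y\cap\{V<v^*\}}V\,d\mu .
\]
Since $L([0,1])=\overline w-\pi^*-u^*$, we have $0\leq\ell\leq L([0,1])$. Starting from $Y_1=[0,1]$, we choose $X_i\subseteq Y_i$ and set $Y_{i+1}=Y_i\setminus X_i$ for $i=1,\dots,n-1$, maintaining that
\begin{equation}\label{eq:invariant}
v^*\text{ is optimal in }Y_i\qquad\text{and}\qquad L(Y_i)\geq\ell .
\end{equation}

If $L(Y_i)=\ell$, take $X_i=\emptyset$. Otherwise, let $s_1<\dots<s_m$ be the support of $Y_i$, which includes $v^*$ by \eqref{eq:support}. For each $k$, put into $X_i$ a mass $t\,(1/s_k-1/s_{k+1})$ of the members of $Y_i$ with value $s_k$, where $1/s_{m+1}=0$. The remaining masses and the remaining loss are affine in $t$. Take the first $t>0$ at which either some value is used up or $L(Y_{i+1})=\ell$. The masses telescope, so
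\[
R_{X_i}(s)=t\qquad\text{and}\qquad R_{Y_{i+1}}(s)=R_{Y_i}(s)-t\qquad\text{for all }s\in\supp Y_i .
\]
By \eqref{eq:support}, the first identity makes every value in $\supp Y_i$ optimal in $X_i$, and the second keeps $v^*$ optimal in $Y_{i+1}$. Thus (a) holds and \eqref{eq:invariant} is maintained.

Let $X_n=Y_n$. We claim that $L(X_n)=\ell$. If instead $L(X_n)>\ell$, then each of the $n-1\geq K-1$ steps used up a value, so at most one value remains. But $\supp X_n$ contains a value below $v^*$, because $L(X_n)>0$, and it contains the optimal price $v^*$. This proves the claim.

Let $\phi$ charge $\min\supp Y_i$ in each nonempty $X_i$ with $i<n$, charge $v^*$ in $X_n$, and charge any optimal price in every other market. Then $\phi$ is rational, and the profile is strategy-proof by Lemma~\ref{lem:stable}. Since $v^*$ is optimal in each of $X_1,\dots,X_n$, producer surplus is $\sum_iR_{X_i}(v^*)=\pi^*$. Everyone outside $X_n$ buys, so consumer surplus is $\overline w-L(X_n)-\pi^*=u$. This proves Theorem~\ref{thm:main}.\qed

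\section{Discussions}\label{sec:discussion}

\subsection{Comparison with the Original Proof}

KLLY verify incentives through their Lemma~3. Its proof, in their Appendix~A, introduces the smallest revenue gap between optimal and non-optimal prices and bounds the size of a deviation in terms of that gap. It deduces that, under lowest-price tie-breaking, no price can fall, and only then turns to the flows between markets. In Lemma~\ref{lem:stable}, the support property \eqref{eq:support} replaces this control of prices. Their lemma applies to every segmentation satisfying their indifference condition, and ours does not, but the theorem does not need that generality.

For attainability, KLLY run the greedy procedure to the end and show that the result is strategy-proof. They apply the necessity half of the theorem to identify its last price. They then form a two-parameter family of merged segmentations, find the price of the merged market, and check incentives again. Finally, they reparametrize the family and show that consumer surplus is continuous along it. The stopping rule replaces these steps: the last market has $v^*$ as an optimal price throughout, and the target is met by solving one linear equation in $t$. The two halves of our proof are independent of each other.

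\subsection{Group Deviations and Tie-breaking}

Lemma~\ref{lem:stable} places no restriction on the measure of a deviation set, or on the values, origins and destinations of its members. It also allows any optimal prices off the path. So every outcome in Theorem~\ref{thm:main} is attained by a profile with no profitable deviation set at all, however ties are broken off the path. Lemma~\ref{lem:top}, in contrast, uses only small sets of consumers with one value, one origin and one destination. The same welfare characterization therefore holds for any class of permitted deviations between these two.

That group deviations leave the welfare set unchanged is not a new result. KLLY report it from an earlier version of their paper \citep{KLLYearly}, whose proofs we have not seen. Here it needs no separate argument.

\section{Concluding Remarks}

Both halves of the theorem come from asking what entry does to a price. If the highest price is not optimal in a cheaper market, a few consumers with that value can enter and gain. If every entrant's value is optimal, the entrants with the lowest value get nothing. The first fact fixes the producer's profit, and the second sustains the greedy procedure wherever it is stopped. Finiteness of the set of values and the bound $n\geq K$ ensure that the procedure reaches its target. We have not treated positive switching costs or the finite-population results of KLLY.

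\end{document}
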